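\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title{A Threshold for Compromise without Obvious Manipulations in Random Markets with Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With contracts, every quantile stable mechanism other than doctor-proposing deferred acceptance is obviously manipulable in some market. We determine how far this impossibility extends in one-to-one markets with $n$ doctors, $n$ hospitals, $K$ contracts per pair, and independent, uniformly random, complete preference lists. Let $K=n^{\alpha+o(1)}$ with $\alpha>0$. If $q<1/(1+\alpha)$, an explicit stable mechanism with no obvious manipulation selects the $q$-quantile allocation with probability tending to one. If $q>1/(1+\alpha)$, then with probability tending to one every such mechanism departs from that allocation for almost all doctors. For polynomially bounded $K\ge2$, we also show that the best average rank such a mechanism can give the hospitals is asymptotic to $\ln n/(1-n^{-1/K})$.

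\bigskip
\noindent\emph{JEL classification:} C78, D47, D82.

\bigskip
\noindent\emph{Keywords:} obvious manipulations, matching with contracts, quantile stable mechanisms, random markets
\end{abstract}

\section{Introduction}

When doctors and hospitals can agree on different terms of employment, a clearinghouse may have many stable allocations to choose from \citep{gs,hm}. The two deferred acceptance (DA) mechanisms choose the extremes. The \emph{$q$-quantile stable mechanism} $\phi^q$ chooses an intermediate one. Each doctor sorts the stable allocations from best to worst and receives the contract found a fraction $q$ of the way down \citep{ts,chen16,chen21}. The case $q=1/2$ is the median.

Only doctor-proposing DA, the case $q=0$, is strategy-proof for doctors in general. A weaker requirement, due to \citet{tm}, is that the mechanism be \emph{not obviously manipulable} (NOM): no misreport improves a doctor's worst or best possible outcome. Without contracts, all stable mechanisms meet it. With contracts, hospital-proposing DA does not \citep{apr}, and \citet{note} show that the same holds for $\phi^q$ whenever $q>0$. \citet{ampr} give conditions on a fixed many-to-many market under which hospital-proposing DA fails. As far as we know, doctor-proposing DA is the only stable mechanism that has been shown to be NOM in all one-to-one markets with contracts.

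\citet{note} read their theorem as a conflict between equity and robustness to manipulation. Their counterexample, however, is an isolated doctor--hospital pair in which the doctor gains one position in her list. It does not show whether quantile allocations must be given up at a few profiles or at most of them, or how many agents are affected.

We answer these questions for markets with $n$ agents on each side, $K$ contracts per pair and uniformly random complete preferences. We first construct a stable modification $\psi^q$ of $\phi^q$ that is NOM in every market. For $K=n^{\alpha+o(1)}$ with $\alpha>0$, Theorem~\ref{thm:q} then identifies the threshold
\[
q^*=\frac1{1+\alpha}.
\]
Below $q^*$, the mechanisms $\psi^q$ and $\phi^q$ agree at almost all profiles. Above $q^*$, at almost all profiles, \emph{every} stable NOM mechanism must give almost every doctor a rank that is better than under $\phi^q$ by a power of $n$. In this sense the median is compatible with NOM if $0<\alpha<1$ and incompatible with it if $\alpha>1$.

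Theorem~\ref{thm:h} measures the cost of NOM to hospitals for every polynomially bounded $K\ge2$. The best average rank that a stable NOM mechanism can give them is asymptotic to $\ln n/(1-n^{-1/K})$, and $\psi^1$ attains it. This is about $\ln n$, as under hospital-proposing DA, when $K=o(\ln n)$. It is about $K$ when $K/\ln n\to\infty$.

Both results come from one guarantee. A doctor who lists a contract with each of the $n$ hospitals cannot remain unmatched, because she has only $n-1$ competitors. A NOM mechanism must therefore never place her below the point at which her list has mentioned every hospital. We show that, in a typical market, this is nearly the only restriction that the worst-case comparison adds to stability.

Our tools have several precedents. \citet{tm} describe worst cases through Hall's theorem. The coupon-collector analysis of DA is due to \citet{wilson}, and \citet{cs} study truncation in random markets. The integral formula for the probability of stability is due to \citet{knuth}. \citet{p89,p92} used it to find the expected number of stable matchings and the ranks they produce; see also \citet{abz}. To locate a quantile we need the typical number of stable allocations at each level of welfare. \citet{lp} computed the second moment of the total number for $K=1$, and it is too large to give concentration. We use a truncated second moment in a Poisson model that approximates markets with many contracts per pair.

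Section~\ref{sec:model} sets out the model, and Section~\ref{sec:results} contains the results and their proofs.

\section{Model}\label{sec:model}

There are finite sets $D$ of doctors, $H$ of hospitals and $\X$ of contracts. A contract $c$ involves one doctor $c_D$ and one hospital $c_H$, and $\X_i$ is the set of contracts involving agent $i$. An \textbf{allocation} is a set $Y\subseteq\X$ with at most one contract per agent. We write $Y_i$ for $i$'s contract, or $\emptyset$ if there is none. An allocation is \textbf{perfect} if every agent has a contract.

Agent $i$ has a strict preference $P_i$ over $\X_i\cup\{\emptyset\}$. Hospitals' preferences are public. We discard contracts that are unacceptable to their hospital, since they play no role in stability. Doctors may report any strict preference, and $P=(P_d)_{d\in D}$ denotes their profile.

A contract \textbf{blocks} $Y$ if both its agents prefer it to their assignments. An allocation is \textbf{stable} if it has no unacceptable contract and is not blocked. We use two standard facts \citep{knuth,hm,chen16}.
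\begin{itemize}
\item If $Y$ and $Y'$ are stable, so are $Y\vee Y'$ and $Y\wedge Y'$, which give each doctor the better and the worse of her two assignments, respectively. They give each hospital the worse and the better of its two assignments, respectively.
\item Doctor-proposing DA is stable and strategy-proof for doctors.
\end{itemize}

A \textbf{mechanism} $\phi$ maps profiles to allocations. It may depend on the hospitals' preferences. It is stable if $\phi(P)$ is stable at every $P$.

\begin{definition}
Let $q\in[0,1]$ and let $k$ be the number of stable allocations at $P$. The \textbf{$q$-quantile stable mechanism} $\phi^q$ gives each doctor the $\max\{1,\lceil kq\rceil\}$-th best of her $k$ stable assignments, counted with repetition.
\end{definition}

The result is a stable allocation \citep{chen16}.

\begin{definition}
Let $O(P_d)$ be the set of outcomes $\phi_d(P_d,P_{-d})$ as $P_{-d}$ varies. The mechanism $\phi$ is \textbf{not obviously manipulable (NOM)} if, for all $d$, $P_d$ and $P_d'$, the worst element of $O(P_d)$ is at least as good as the worst element of $O(P'_d)$, and the same holds for the best elements. All comparisons use $P_d$.
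\end{definition}

\begin{definition}
The \textbf{random market} has $n$ doctors, $n$ hospitals and $K=K(n)\ge2$ contracts for each pair. Every agent finds all of its $N=nK$ contracts acceptable and orders them uniformly at random, independently of the other agents. The \textbf{rank} of a contract is its position in this order, with $1$ the best.
\end{definition}

The distribution serves only to evaluate outcomes. NOM is always required on the full domain of reports, in which contracts may be declared unacceptable. We write $\lambda=\ln n$, and ``w.h.p.'' means with probability tending to one as $n\to\infty$.

We generate preferences by giving each contract independent uniform values $u,v\in[0,1]$. Doctors prefer lower $u$ and hospitals prefer lower $v$. All stable allocations of the random market are perfect. For a perfect allocation, let $x_i$ be the $u$-value of doctor $i$'s contract, let $y_j$ be the $v$-value of hospital $j$'s contract, and put
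\[
s=\sum_i x_i,\qquad t=\sum_j y_j .
\]

\section{Results}\label{sec:results}

\subsection{A NOM modification of the quantile mechanisms}

We begin with an arbitrary market. Call $S\subseteq\X_d$ \textbf{safe} for $d$ if there is no allocation $Z$ among the other doctors such that, for every $c\in S$, hospital $c_H$ prefers its contract in $Z$ to $c$. The empty set is not safe, and supersets of safe sets are safe. Call an allocation $Y$ \textbf{admissible} at $P$ if, for every doctor $d$, the set
\[
S_d(Y)=\{c\in\X_d: c\,P_d\,Y_d\}
\]
is not safe.

\begin{lemma}\label{lem:nom}
A stable NOM mechanism always selects an admissible allocation. Conversely, a stable mechanism is NOM if it always selects an admissible allocation and it assigns the doctors' first choices whenever these form an allocation.
\end{lemma}

\begin{proof}
Let $\phi$ be stable and suppose that $S=S_d(\phi(P))$ is safe. Let $d$ declare exactly $S$ acceptable. By safety, any allocation that leaves her unmatched is blocked by a contract of $S$. So she receives a contract of $S$ whatever the others report, and her worst outcome improves.

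For the converse, let $w$ be the worst element of $O(P_d)$. It is at least as good as $\emptyset$, and $S=\{c:c\,P_d\,w\}$ is not safe. Take an allocation $Z$ that witnesses this, and let each other doctor accept only her contract in $Z$. Whatever $d$ reports, no stable allocation gives her a contract $c\in S$, because the contract of $c_H$ in $Z$ would block. So no report improves her worst outcome. When the other doctors accept nothing, a truthful report gives $d$ her first choice. So no report improves her best outcome.
\end{proof}

By Lemma~\ref{lem:nom}, the outcome of doctor-proposing DA is admissible. Admissibility is checked one doctor at a time, so it is preserved by $\wedge$. Hence there is an admissible stable allocation $L(P)$ that is worst for all doctors, and best for all hospitals, among the admissible stable allocations. Define
\[
\psi^q(P)=\begin{cases}
\text{the doctors' first choices}&\text{if these form an allocation,}\\
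\phi^q(P)\vee L(P)&\text{otherwise.}
\end{cases}
\]

\begin{proposition}\label{prop:psi}
In every market and for every $q\in[0,1]$, the mechanism $\psi^q$ is stable and NOM.
\end{proposition}

\begin{proof}
In both cases $\psi^q(P)$ is stable and at least as good as $L(P)$ for every doctor. It is therefore admissible, and Lemma~\ref{lem:nom} applies.
\end{proof}

In the random market the first choices form an allocation with probability $n!/n^n\to0$. Outside this event, $\psi^1(P)=L(P)$, and $\psi^q(P)=\phi^q(P)$ whenever $\phi^q(P)$ is admissible.

The next lemma shows that admissibility typically fails for one of only two reasons. Call a contract \textbf{exceptional} if it is the first choice of a hospital whose first two choices involve the same doctor. These two choices are a protected pair in the sense of \citet{ampr}. The expected number of exceptional contracts is $n(K-1)/(N-1)\le1$, and being exceptional depends only on the $v$-values. Thus
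\begin{equation}\label{eq:exc}
\Pr(\text{some exceptional contract has }u\le z)\le z .
\end{equation}

\begin{lemma}\label{lem:hall}
In the random market, with probability $1-O(1/n)$ the hospitals' preferences have the following property. At any profile, if $Y$ is stable and perfect and $S_d(Y)$ is safe, then either $S_d(Y)$ contains a contract with every hospital or $Y_d$ is exceptional.
\end{lemma}

\begin{proof}
Put $S=S_d(Y)$ and let $h_0$ be $d$'s hospital. For a hospital $h$ that appears in $S$, let $\Gamma(h)$ be the set of doctors other than $d$ who have a contract that $h$ prefers to all of $S\cap\X_h$. Safety means that these sets have no system of distinct representatives. By Hall's theorem there is a minimal set $T$ of such hospitals for which $E=\bigcup_{h\in T}\Gamma(h)$ has fewer than $r=|T|$ elements.

By stability, each $h\in T\setminus\{h_0\}$ has its partner in $\Gamma(h)$. Hence $h_0\in T$ and $|E|=r-1$. If $r=n$ we are done, so suppose that $m=n-r\ge1$. Call the $m$ doctors outside $E\cup\{d\}$ outsiders. The \emph{head} of a hospital's list is the part before the first contract with an outsider. The head of every $h\in T$ contains a contract of $S$. The head of $h_0$ also contains $Y_d$, which by stability precedes all contracts of $S\cap\X_{h_0}$.

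If $r=1$, the head of $h_0$ contains only contracts of $d$. Then $Y_d$ is exceptional unless the first three choices of $h_0$ involve the same doctor. The probability that this happens at some hospital is at most $1/n$.

Suppose that $2\le r\le n/2$. By minimality $\Gamma(h)\ne\emptyset$ for all $h\in T$, so each head also contains a contract of a doctor in $E$. Fix $(d,E,T,h_0)$. Any $j$ given contracts of non-outsiders with a hospital all lie in its head with probability $\binom{mK+j}{j}^{-1}\le j!/(mK)^j$. So the requirement on $h\ne h_0$ has probability at most $2r/m^2\le8r/n^2$, and the requirement on $h_0$ has probability at most $3r/m^3\le24r/n^3$. Hospitals are independent, and there are $r^2\binom nr^2$ choices of $(d,E,T,h_0)$. The total probability is at most
\[
\frac3n\sum_{r\ge2}r^2\Big(\frac{en}{r}\Big)^{2r}\Big(\frac{8r}{n^2}\Big)^r
=\frac3n\sum_{r\ge2}r^2\Big(\frac{8e^2}{r}\Big)^r=O(1/n).
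\]

Finally, suppose that $r>n/2$. A head contains a contract of $d$ with probability $1/(m+1)$. For each $m$, the union bound therefore gives $n\binom nm^2(m+1)^{-n/2}$. This is at most $n(4/5)^n$ if $m\ge24$, and at most $n^{O(1)}2^{-n/2}$ if $1\le m<24$.
\end{proof}

\subsection{The threshold for quantile allocations}

To apply Lemma~\ref{lem:hall} we must know what $\phi^q$ assigns. We start with a version of Knuth's integral formula. Fix a perfect allocation and label the agents so that doctor $i$ is matched with hospital $i$. Given $(x,y)$, doctor $i$ has no blocking contract with probability
\begin{equation}\label{eq:knuth}
\prod_j(1-x_iy_j)^{K-\delta_{ij}}\le e^{-\theta_ix_i},\qquad\theta_i=Kt-y_i,
\end{equation}
independently across doctors. Integrating over $x$ gives at most
\begin{equation}\label{eq:theta}
\prod_i\theta_i^{-1}\le\frac K{K-1}(Kt)^{-n},
\end{equation}
because $\prod_i(1-y_i/(Kt))\ge1-1/K$. There are $n!K^n$ perfect allocations, and the vectors $y\ge0$ with sum in $dt$ have volume $t^{n-1}dt/(n-1)!$. Let $\sigma$ be the uniform probability measure on the unit simplex. For a measurable subset $M$ of the simplex we obtain
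\begin{equation}\label{eq:first}
\E\,\#\{\text{stable allocations with }t\in dt,\ y/t\in M\}\le\frac K{K-1}\,n\,\sigma(M)\,\frac{dt}t .
\end{equation}
Ignoring stability, we also have
\begin{equation}\label{eq:small}
\E\,\#\{\text{perfect allocations with }Kt\le a\}\le a^n .
\end{equation}
By symmetry, both bounds hold with $(x,s)$ in place of $(y,t)$.

For a matching lower bound we use the \textbf{Poisson market}. Here the contracts of each pair $(i,j)$ are the points $(u,v)$ of an independent Poisson process of intensity $K$ on $(0,\infty)^2$. A stable allocation is a perfect allocation such that no pair $(i,j)$ has a contract in the rectangle $(0,x_i)\times(0,y_j)$. We use the Mecke formula \citep[Theorem 4.4]{last}: for a Poisson process $\Pi$ with intensity measure $\nu$ and a measurable $F\ge0$,
\[
\E\sum_{c_1,\dots,c_r\in\Pi\text{ distinct}}F(c_1,\dots,c_r,\Pi)=\int\E\,F(c_1,\dots,c_r,\Pi\cup\{c_1,\dots,c_r\})\,d\nu^r .
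\]

\begin{lemma}\label{lem:poisson}
In the Poisson market, let $Z$ be the number of stable allocations with $s\in[s_0,s_1]$, and let $\mu=n\ln(s_1/s_0)$. If $n\to\infty$ and $s_1/s_0\to\infty$, then $Z/\mu\to1$ in probability.
\end{lemma}

\begin{proof}
\emph{Step 1: the mean.} By the Mecke formula, the stable allocations that follow a given bijection have intensity $K^ne^{-Kst}\,dx\,dy$. Summing over bijections and integrating over $y$ gives $n!\,s^{-n}dx$. So $s$ has intensity $n\,ds/s$, and $\E Z=\mu$.

Let $Q$ be the law of the market together with a marked allocation $Y$, defined as follows: $\mu Q(\mathcal A)$ is the expected number of allocations counted by $Z$ that have property $\mathcal A$. Relabel so that $Y$ matches $i$ with $i$. Under $Q$, the vector $x/s$ has law $\sigma$. Given $x$, the $y_j$ are independent exponentials of rate $Ks$. In particular, $y/t$ has law $\sigma$ and is independent of $x$. Given $(x,y)$, the other contracts form Poisson processes outside the rectangles. Steps 2 to 4 work under $Q$.

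\emph{Step 2: decomposition.} Let $Y'$ be another stable allocation, with values $(x',y')$. Let $A$ and $B$ be the sets of doctors who are worse off and better off in $Y'$. The new hospital of a doctor in $B$ is worse off, since $Y$ is stable. If hospital $j$ is worse off, then $j\in B$, since $Y'$ is stable. By counting, $Y'$ matches the doctors in $B$ with the hospitals in $B$, which are exactly those worse off. It therefore matches the doctors in $A$ with the hospitals in $A$, which are better off.

Changing $Y$ to $Y'$ on $B$ alone gives the values $(\min\{x,x'\},\max\{y,y'\})$. This allocation is stable, since a contract blocking it would block $Y$ or $Y'$. The same holds for the change on $A$ alone. Call $Y'$ an \emph{up move} with support $B$ if $A=\emptyset$, a \emph{down move} with support $A$ if $B=\emptyset$, and \emph{incomparable} with $Y$ otherwise. Each incomparable allocation is determined by an up move and a down move with disjoint nonempty supports.

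The up moves depend only on the contracts with $u<x_i$ and $v>y_j$. The map $(u,v)\mapsto(u/s,Ks(v-y_j))$ preserves every agent's order and turns these contracts into unit-intensity processes on $(0,x_i/s)\times(0,\infty)$. So, given $(x,y)$, the law of the multiset of supports of up moves depends only on $x/s$. The down moves depend on the disjoint regions $u>x_i$, $v<y_j$, and their supports depend in the same way on $y/t$. Hence the two multisets of supports are independent and identically distributed.

\emph{Step 3: counting moves.} Fix $A$ with $|A|=a\ge1$. Write a down move with support $A$ as $x'=x+\xi$ and $y'=y-\zeta$, where $\xi$ and $\zeta$ are positive on $A$ and zero elsewhere. Let $s'$ and $t'$ be the new sums. The additional region that must be empty has area $(s'-s)t'$. Given $(x,y)$, these moves thus have intensity
\[
a!\,K^ae^{-K(s'-s)t'}\,d\xi\,d\zeta .
\]
Multiply by the density $(Ks)^ne^{-Kst}$ of $y$, and integrate over $y'\in(0,\infty)^n$ and $\zeta\in(0,\infty)^A$. The result is $a!\,s^{n-a}(s')^{-n}d\xi$. Given $x$, the intensity of $s'$ on $(s,\infty)$ is therefore
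\begin{equation}\label{eq:move}
a\,s^{n-a}(s'-s)^{a-1}(s')^{-n}\,ds'.
\end{equation}
The sum of \eqref{eq:move} over all nonempty $A$ is $n\,ds'/s'$. Combined with Step 1, this shows that under the original law
\begin{equation}\label{eq:comp}
\E\,\#\{\text{ordered pairs of distinct comparable allocations counted by }Z\}=\mu^2 .
\end{equation}

For $a<n$, the integral of \eqref{eq:move} is $\binom{n-1}a^{-1}$. By the symmetry in Step 2, the number $U_b$ of up moves with support of size $b<n$ has mean $\binom nb/\binom{n-1}b=n/(n-b)$. The expected number of down moves whose support has size at least $r\ge1$ and avoids a given set of size $b\ge1$ is
\begin{equation}\label{eq:tail}
\sum_{a=r}^{n-b}\frac{\binom{n-b}a}{\binom{n-1}a}\le\frac nb\Big(1-\frac bn\Big)^r .
\end{equation}
Indeed, the summand equals $(n/b)(g_a-g_{a+1})$, where $g_a=\binom{n-b}a/\binom na\le(1-b/n)^a$.

\emph{Step 4: incomparable allocations are few.} Let $J$ be the number of stable allocations incomparable with $Y$. We claim that $J/n$ is bounded in probability, uniformly in $n$, $s_0$ and $s_1$ for large $n$.

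Put $m=\lceil\sqrt n\rceil$ and count pairs of an up move and a down move with disjoint supports. By independence and \eqref{eq:tail}, the expected number of pairs in which both supports are larger than $m$ is at most
\[
\sum_{m<b<n}\frac nb\Big(1-\frac bn\Big)^m\le\frac nm\sum_{b\ge1}e^{-bm/n}\le\frac{n^2}{m^2}\le n .
\]
Given the supports of the up moves, the expected number of pairs whose up move has size at most $m$ is at most $nV$, where $V=\sum_{b\le m}U_b/b$. Pairs with a small down move are symmetric. So it suffices to show that $V$ is bounded in probability.

For each hospital $j$, take its best contract among those whose doctor prefers them to her assignment in $Y$. Let $f(j)$ be the doctor of that contract. Given $x$, the $f(j)$ are independent, with $f(j)=i$ having probability $x_i/s$. If $f$ permutes a nonempty set $B$, giving these contracts to the hospitals in $B$ is an up move. Call such a move \emph{simple}. (The cycles of $f$ are the rotations of \citealp{il}.) The expected number of simple moves of size $b$ is
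\[
\binom nb\,b!\,\frac{(n-1)!}{(n+b-1)!}=\prod_{i=0}^{b-1}\frac{n-i}{n+i}\ge1-\frac{b^2}n .
\]
Since $U_b$ has mean $n/(n-b)$, the expected number of other up moves of size $b\le m$ is at most $3b^2/n$. Their expected contribution to $V$ is $O(1)$.

There are at most $2^{C(b)}$ simple moves of size at most $b$, where $C(b)$ is the number of cycles of $f$ of length at most $b$. Given $x$, disjoint cycles occur independently, and the expected number of cycles of length $\ell$ is at most $1/\ell$. Expanding $(1+(\sqrt2-1))^{C(b)}$ as a sum over families of disjoint cycles gives
\[
\E_Q\,2^{C(b)/2}\le\exp\Big((\sqrt2-1)\sum_{\ell\le b}\frac1\ell\Big)\le(eb)^{\sqrt2-1}.
\]
The contribution $V'$ of simple moves to $V$ is at most $\sum_{r\ge0}2^{-r}2^{C(2^{r+1})}$. Because $\sqrt2-1<1/2$,
\[
\E_Q\sqrt{V'}\le\sum_{r\ge0}2^{-r/2}(e2^{r+1})^{\sqrt2-1}<\infty .
\]
This proves the claim.

\emph{Step 5: concentration.} Fix $\delta>0$, and let $Z'$ count the allocations counted by $Z$ that have $J\le\delta\mu$. Since $\mu/n\to\infty$, Step 4 gives $\E Z'=\mu\,Q(J\le\delta\mu)=(1-o(1))\mu$. Splitting ordered pairs into equal, comparable and incomparable ones and using \eqref{eq:comp}, we get
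\[
\E (Z')^2\le\mu+\mu^2+\delta\mu^2 .
\]
So $Z'$ has variance at most $(\delta+o(1))\mu^2$. As $Z\ge Z'$ and $\E Z=\mu$, it follows that $\E|Z-\mu|\le(\sqrt\delta+o(1))\mu$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

We can now show that $\phi^q$ gives almost every doctor a rank of about $N^q$.

\begin{proposition}\label{prop:loc}
Consider the random market with $K=n^{\alpha+o(1)}$, where $\alpha\in(0,\infty)$. Fix $q\in[0,1]$ and $\varepsilon>0$. W.h.p.\ every doctor's contract in $\phi^q(P)$ has $u\le N^{q+\varepsilon-1}$. If $\varepsilon<q$, then w.h.p.\ all but $o(n)$ of these contracts have $u\ge N^{q-\varepsilon-1}$.
\end{proposition}

\begin{proof}
Let $G=\{(u,v)\in[0,1]^2:uv\le9\lambda^2/N\}$. Its area is $p=O(\lambda^3/N)$. A contract of the random market falls in $G$ with probability $p$ and is then uniform on $G$. The Bernoulli and Poisson laws of mean $p$ are within total variation distance $p^2$. So the random market and the Poisson market can be coupled to have the same contracts in $G$, except with probability $n^2Kp^2=O(\lambda^6/K)\to0$.

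Fix $0<\beta<\gamma<1$, and apply Lemma~\ref{lem:poisson} to the window $N^\beta\le Ks\le N^\gamma$. By Step 1 of its proof, the inequalities
\[
\max_ix_i\le3\lambda s/n,\qquad\max_jy_j\le3\lambda/(Ks)
\]
fail with $Q$-probability at most $n(1-3\lambda/n)^{n-1}+n^{-2}\to0$. When they hold and $n$ is large, the allocation and all its rectangles lie in $G$. It is then stable in the coupled random market too. Hence, w.h.p.,
\begin{equation}\label{eq:window}
\begin{gathered}
\text{at least }(\gamma-\beta-o(1))\,n\ln N\text{ stable allocations have}\\
N^\beta\le Ks\le N^\gamma\quad\text{and}\quad\max_ix_i\le3\lambda N^{\gamma-1}.
\end{gathered}
\end{equation}
Letting $\beta\to0$ and $\gamma\to1$, the total number $k$ of stable allocations is w.h.p.\ at least $(1-o(1))n\ln N$. Since $Ks\le N$ always, \eqref{eq:first} and \eqref{eq:small} give $\E k\le1+\frac K{K-1}n\ln N$. Together these bounds imply that $k/(n\ln N)\to1$ in probability.

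The first assertion is trivial if $q+\varepsilon\ge1$. Otherwise use \eqref{eq:window} with $\beta=\varepsilon/4$ and $\gamma=q+\varepsilon/2$. W.h.p.\ more than $qk$ stable allocations have $\max_ix_i\le N^{q+\varepsilon-1}$, and then so does $\phi^q(P)$.

For the second assertion, use \eqref{eq:window} with $\beta=q-\varepsilon/2$ and $\gamma=1-\varepsilon/8$. W.h.p.\ at most $(q-3\varepsilon/8+o(1))n\ln N$ stable allocations have $Ks<N^\beta$. Suppose that $\phi^q_d(P)$ has $u<N^{q-\varepsilon-1}$. Then at least $qk$ stable allocations have $x_d<N^{q-\varepsilon-1}$. So at least $(\varepsilon/4)n\ln N$ of them satisfy
\[
Ks\ge N^\beta\quad\text{and}\quad x_d/s<N^{-\varepsilon/2}/n .
\]
The second condition has $\sigma$-measure at most $N^{-\varepsilon/2}$. By \eqref{eq:first}, the expected number of stable allocations satisfying both is at most $2N^{-\varepsilon/2}n\ln N$. By Markov's inequality, the expected number of doctors for whom this count reaches $(\varepsilon/4)n\ln N$ is $O(nN^{-\varepsilon/2})$. So w.h.p.\ there are $o(n)$ such doctors.
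\end{proof}

\begin{theorem}\label{thm:q}
Consider the random market with $K=n^{\alpha+o(1)}$, where $\alpha\in(0,\infty)$, and fix $q\in[0,1]$.
\begin{enumerate}
\item[(i)] If $q<1/(1+\alpha)$, then w.h.p.\ the stable NOM mechanism $\psi^q$ selects $\phi^q(P)$.
\item[(ii)] If $q>1/(1+\alpha)$, fix $\gamma$ with $1<\gamma<q(1+\alpha)$. W.h.p., $\phi^q(P)$ gives all but $o(n)$ doctors a rank of at least $n^\gamma$, whereas every stable NOM mechanism gives every doctor a rank of at most $\lceil3n\ln n\rceil$ at $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\varepsilon>0$ with $q+\varepsilon<1/(1+\alpha)$, and put $z=N^{q+\varepsilon-1}$. Then $Kz=N^{q+\varepsilon}/n\to0$. By Proposition~\ref{prop:loc}, w.h.p.\ all contracts of $\phi^q(P)$ have $u\le z$. The probability that some doctor has a contract with $u\le z$ at every hospital is at most $n(Kz)^n\to0$. By \eqref{eq:exc}, w.h.p.\ no exceptional contract has $u\le z$. Lemma~\ref{lem:hall} shows that $\phi^q(P)$ is admissible w.h.p., and so it equals $\psi^q(P)$ w.h.p.

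(ii) Let $r=\lceil3n\lambda\rceil$. The first $r$ contracts of a doctor miss a given hospital with probability at most $(1-1/n)^r\le n^{-3}$. So w.h.p.\ the first $r$ contracts of every doctor involve all hospitals. Such a set is safe, because there are only $n-1$ other doctors. By Lemma~\ref{lem:nom}, no stable NOM mechanism gives any doctor a rank above $r$.

Now choose $\varepsilon>0$ with $(q-\varepsilon)(1+\alpha)>\gamma$. By Chernoff's bound, w.h.p.\ every doctor has at least $N^{q-\varepsilon}/2\ge n^\gamma$ contracts with $u<N^{q-\varepsilon-1}$. Proposition~\ref{prop:loc} completes the proof.
\end{proof}

\begin{remark}
Part (ii) holds for every NOM mechanism that assigns only acceptable contracts and never leaves both parties to a mutually acceptable contract unmatched. Under such a mechanism, a doctor who accepts exactly a set of contracts involving all $n$ hospitals must receive one of them. The proof uses no other consequence of the mechanism's stability.
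\end{remark}

\subsection{The best outcome for hospitals}

We next ask how far toward the hospitals any stable NOM mechanism can go. The answer also covers a bounded number of contracts per pair. Let $R(Y)$ be the hospitals' average rank in $Y$.

\begin{theorem}\label{thm:h}
Consider the random market with $2\le K\le n^{O(1)}$, and let
\[
\rho=\frac{\ln n}{1-n^{-1/K}} .
\]
For every fixed $\delta>0$, w.h.p.\ every stable NOM mechanism $\phi$ has $R(\phi(P))\ge(1-\delta)\rho$, and the stable NOM mechanism $\psi^1$ has $R(\psi^1(P))\le(1+\delta)\rho$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nom} and the definition of $\psi^1$, it suffices to show that $R(L(P))/\rho\to1$ in probability. Put $z^*=1-n^{-1/K}$, so that $\rho=\lambda/z^*\ge\lambda$. Bernoulli's inequality gives $Kz^*\ge1-1/n\ge1/2$. Fix $\varepsilon\in(0,1/2)$.

\emph{Step 1: from ranks to values.} Let $v_{(r)}$ be the value of a hospital's $r$-th choice. By Chernoff's bounds there is $c_\varepsilon>0$ such that
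\[
\Pr\big(|Nv_{(r)}-r|>\varepsilon r+a\big)\le2e^{-c_\varepsilon(r+a)}\qquad\text{for all }r\text{ and all }a\ge0 .
\]
So $\max_r(|Nv_{(r)}-r|-\varepsilon r)_+$ has bounded mean. Average over hospitals and apply Markov's inequality. W.h.p., all perfect allocations satisfy $|R-Kt|\le\varepsilon R+\sqrt\lambda$. It remains to show that the value of $Kt/\rho$ at $L(P)$ tends to $1$ in probability.

\emph{Step 2: the lower bound.} Put $z=\min\{1,(1+\varepsilon)z^*\}$ and $t_0=(1-\varepsilon)\lambda/(Kz)\le2\lambda$. We show that w.h.p.\ no admissible stable allocation has $t\le t_0$.

Fix a perfect allocation $Y$. Condition on $(x,y)$ and on doctor $i$ having no blocking contract. The contracts of the pair $(i,j)$ outside $Y$ remain independent, and each has $u>x_i$ with probability
\[
\frac{1-x_i}{1-x_iy_j}\le(1-x_i)^{1-y_j}.
\]
Suppose that $\max_jy_j\le\varepsilon/4$ and $x_i>z$. Then $z=(1+\varepsilon)z^*<1$, which forces $K\ge\lambda/\ln(1+1/\varepsilon)$. Also $(1-x_i)^K\le(1-z^*)^{(1+\varepsilon)K}=n^{-1-\varepsilon}$. Admissibility requires $S_i(Y)$ to miss some hospital. For large $n$, this has conditional probability at most
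\[
n\cdot n^{-(1+\varepsilon)(1-\varepsilon/4)(1-1/K)}\le\tfrac12 .
\]
For $t\le t_0$ and $\max_jy_j\le\varepsilon/4$, the factor $\theta_i^{-1}$ in \eqref{eq:theta} can therefore be replaced by
\[
\int_0^ze^{-\theta_iw}dw+\frac12\int_z^\infty e^{-\theta_iw}dw
=\frac{1-\frac12e^{-\theta_iz}}{\theta_i}\le\frac{1-\frac12n^{-1+\varepsilon}}{\theta_i}.
\]
This multiplies the bound \eqref{eq:first} by at most $\exp(-n^\varepsilon/2)$. For each $t\le t_0$, the condition $\max_jy_j>\varepsilon/4$ has $\sigma$-measure at most $n\exp(-\varepsilon(n-1)/(8\lambda))$. We use \eqref{eq:small} for $Kt\le1/2$. The expected number of admissible stable allocations with $t\le t_0$ is then at most
\[
2^{-n}+2n\ln(4\lambda K)\Big(e^{-n^\varepsilon/2}+ne^{-\varepsilon(n-1)/(8\lambda)}\Big)\to0 .
\]
So w.h.p.\ $L(P)$ has $Kt>Kt_0\ge\frac{1-\varepsilon}{1+\varepsilon}\rho$.

\emph{Step 3: a truncated market.} Now put $z=(1-\varepsilon)z^*$, $z'=z/\sqrt\lambda$ and $t_1=(1+\varepsilon)\lambda/(Kz)=O(\lambda)$. Call a doctor \emph{special} if she has two contracts with the same hospital that both have $v\le3\lambda/N$. Let special doctors accept only contracts with $u\le z'$, and let the others accept only contracts with $u\le z$.

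Run hospital-proposing DA in continuous time. Each hospital $j$ has a pointer $y_j$ that starts at $0$. The lowest-indexed hospital with $y_j<1$ and no offer being held raises its pointer at unit speed. It offers each contract when the pointer reaches that contract's $v$-value. Each doctor holds her best acceptable offer. The outcome $Y$ is stable for the truncated preferences. The running time is $t=\sum_jy_j$, where $y_j=1$ for unmatched hospitals.

If $t>t_1$, some doctor $d$ has received no acceptable offer by time $t_1$. Up to that time, the pointers move as in the run with $d$'s contracts deleted. That run is independent of the values of $d$'s contracts, because each doctor's cutoff depends only on her own contracts. Condition on its pointers at time $t_1$, which sum to $t_1$. The probability that $d$ is not special and has had no acceptable offer is at most
\[
\prod_j(1-zy_j)^K\le e^{-Kzt_1}=n^{-1-\varepsilon}.
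\]
Next take a union bound over the pairs of contracts that could make $d$ special. The probability that she is special and has had no acceptable offer is at most
\[
nK^2(3\lambda/N)^2e^{-z'(Kt_1-2)}=O\big(\lambda^2e^{-\sqrt\lambda}/n\big).
\]
Summing over $d$ shows that $t\le t_1$ w.h.p.

\emph{Step 4: $Y$ is perfect.} Suppose that $t\le t_1$ and that $m\ge1$ hospitals are unmatched. Then $m\le t_1$. Put $\ell=n-m$. There are at most $n^{2m}\ell!K^\ell$ allocations of size $\ell$. No matched doctor $i$ has a contract with any hospital $j$ satisfying $u<x_i$ and $v<y_j$. As in \eqref{eq:knuth} and \eqref{eq:theta}, for a fixed allocation this has probability at most $2(Kt)^{-\ell}$ given $y$. The values of the matched hospitals sum to $t-m$. So the expected number of such allocations is at most
\[
2n^{2m}\ell\int_m^{t_1}\Big(1-\frac mt\Big)^{\ell-1}\frac{dt}t\le\exp\big(O(\lambda^2)-\Omega(n/\lambda)\big).
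\]
The sum over $m\le t_1$ tends to zero. Thus $Y$ is perfect w.h.p., and it is then stable for the original preferences as well.

\emph{Step 5: $Y$ is admissible.} We have $(1-z)^K\ge(1-z^*)^{(1-\varepsilon)K}=n^{-1+\varepsilon}$. So the probability that some doctor has a contract with $u\le z$ at every hospital is at most $n\exp(-n^\varepsilon)$.

With probability $1-O(\lambda/n^2)$, the first two choices of every hospital have $v\le3\lambda/N$. In that case the doctor of every exceptional contract is special. By \eqref{eq:exc}, w.h.p.\ no exceptional contract has $u\le z'$, so $Y$ contains none.

By Lemma~\ref{lem:hall}, $Y$ is admissible w.h.p. Every hospital then weakly prefers $L(P)$ to $Y$, so $L(P)$ has $Kt\le Kt_1=\frac{1+\varepsilon}{1-\varepsilon}\rho$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
Steps 1 to 3, with $z=1$ and no truncation, show that hospital-proposing DA gives hospitals an average rank of $(1+o(1))\ln n$. Requiring NOM thus multiplies their best average rank by $(1+o(1))/(1-n^{-1/K})$. At the other extreme, let $K=n^{\alpha+o(1)}$ with $\alpha>0$. Proposition~\ref{prop:loc}, with the sides exchanged and $q=1$, shows that doctor-proposing DA gives hospitals an average rank of $(nK)^{1-o(1)}$. Weakening strategy-proofness to NOM improves this by a factor $n^{1+o(1)}$.
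\end{remark}

The theorem of \citet{note} rules out the mechanisms $\phi^q$ for all $q>0$. In the markets of Theorem~\ref{thm:q}, it can be strengthened to rule out their typical outcomes when $q>q^*$, and it cannot be so strengthened when $q<q^*$. That theorem, like the worst-case result of \citet{ampr} for hospital-proposing DA, rests on a pair that is shielded from competition. A random market has at most one such pair in expectation, and the limits found here come instead from the guarantee that every doctor has in a balanced market. Our theorems rely on this balance and on independent preferences, so they do not cover salaries that the two sides rank in opposite orders. Theorem~\ref{thm:q} also leaves open the boundary $q=q^*$ and the case $K=n^{o(1)}$.

\begin{thebibliography}{99}

\bibitem[Arribillaga et~al.(2026)]{ampr}
\textsc{Arribillaga, R.~P., B.~Millan, and E.~Pepa~Risma} (2026): ``Contractual structure and obvious manipulation in many-to-many matching,'' arXiv:2611.17029.

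\bibitem[Arribillaga and Pepa~Risma(2025a)]{note}
\textsc{Arribillaga, R.~P. and E.~Pepa~Risma} (2025a): ``A note on obvious manipulations of quantile stable mechanisms,'' arXiv:2503.11821.

\bibitem[Arribillaga and Pepa~Risma(2025b)]{apr}
\textsc{Arribillaga, R.~P. and E.~Pepa~Risma} (2025b): ``Obvious manipulations in matching with and without contracts,'' \emph{Games and Economic Behavior}; arXiv:2306.17773.

\bibitem[Ashlagi et~al.(2023)]{abz}
\textsc{Ashlagi, I., M.~Braverman, and G.~Zhao} (2023): ``Welfare distribution in two-sided random matching markets,'' arXiv:2302.08599.

\bibitem[Chen et~al.(2016)]{chen16}
\textsc{Chen, P., M.~Egesdal, M.~Pycia, and M.~B. Yenmez} (2016): ``Median stable matchings in two-sided markets,'' \emph{Games and Economic Behavior}, 97, 64--69.

\bibitem[Chen et~al.(2021)]{chen21}
\textsc{Chen, P., M.~Egesdal, M.~Pycia, and M.~B. Yenmez} (2021): ``Quantile stable mechanisms,'' \emph{Games}, 12, 43.

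\bibitem[Coles and Shorrer(2014)]{cs}
\textsc{Coles, P. and R.~Shorrer} (2014): ``Optimal truncation in matching markets,'' \emph{Games and Economic Behavior}, 87, 591--615.

\bibitem[Gale and Shapley(1962)]{gs}
\textsc{Gale, D. and L.~Shapley} (1962): ``College admissions and the stability of marriage,'' \emph{American Mathematical Monthly}, 69, 9--15.

\bibitem[Hatfield and Milgrom(2005)]{hm}
\textsc{Hatfield, J. and P.~Milgrom} (2005): ``Matching with contracts,'' \emph{American Economic Review}, 95, 913--935.

\bibitem[Irving and Leather(1986)]{il}
\textsc{Irving, R.~W. and P.~Leather} (1986): ``The complexity of counting stable marriages,'' \emph{SIAM Journal on Computing}, 15, 655--667.

\bibitem[Knuth(1976)]{knuth}
\textsc{Knuth, D.~E.} (1976): \emph{Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}, Les Presses de l'Universit\'e de Montr\'eal.

\bibitem[Last and Penrose(2017)]{last}
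\textsc{Last, G. and M.~Penrose} (2017): \emph{Lectures on the Poisson Process}, Cambridge University Press.

\bibitem[Lennon and Pittel(2009)]{lp}
\textsc{Lennon, C. and B.~Pittel} (2009): ``On the likely number of solutions for the stable marriage problem,'' \emph{Combinatorics, Probability and Computing}, 18, 371--421.

\bibitem[Pittel(1989)]{p89}
\textsc{Pittel, B.} (1989): ``The average number of stable matchings,'' \emph{SIAM Journal on Discrete Mathematics}, 2, 530--549.

\bibitem[Pittel(1992)]{p92}
\textsc{Pittel, B.} (1992): ``On likely solutions of a stable marriage problem,'' \emph{Annals of Applied Probability}, 2, 358--401.

\bibitem[Teo and Sethuraman(1998)]{ts}
\textsc{Teo, C.-P. and J.~Sethuraman} (1998): ``The geometry of fractional stable matchings and its applications,'' \emph{Mathematics of Operations Research}, 23, 874--891.

\bibitem[Troyan and Morrill(2020)]{tm}
\textsc{Troyan, P. and T.~Morrill} (2020): ``Obvious manipulations,'' \emph{Journal of Economic Theory}, 185, 104970.

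\bibitem[Wilson(1972)]{wilson}
\textsc{Wilson, L.~B.} (1972): ``An analysis of the stable marriage assignment algorithm,'' \emph{BIT}, 12, 569--575.

\end{thebibliography}

\end{document}
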